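# Checkpoint CAE: Optimal Regret for an Approximately Realizable Critic in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The regret bound for exploration through the last layer of a critic (Li, 2025) has a term of order $\sqrt M$ and an approximation term that is linear in the number of episodes $M$. We determine the best possible trade-off between two such terms. Suppose only that the optimal action-value function is within $\varepsilon$ of a linear function of a $d$-dimensional embedding. With $A$ actions and horizon $H$, the minimax regret is

$$\min_{B=0,1,2,\dots}\Big\{A^{\frac{H}{2B+2}}\,d^{B/4}\sqrt M+d^{B/2}\varepsilon M\Big\},$$

capped at $M$. This holds up to polynomial factors, with $d$ replaced by $O(d\log M)$ in the upper bound and by $d^{1-2\nu}$ in the lower bound. Here $\nu>0$ is arbitrarily small and $d$ is at least a sufficiently large power of $H\log A$. The upper bound is attained by Checkpoint CAE, which applies the bonus at only $B$ steps of each episode and extends to general critic classes. The formula yields an infinite sequence of phase transitions: for $\varepsilon=d^{-c/2}$ with non-integer $c$, learning takes $A^{H/\lceil c\rceil}$ episodes, up to polynomial factors.

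## 1 Introduction

A value network in reinforcement learning (RL) ends in a linear layer, so it is natural to explore by running a linear bandit method on the embedding that feeds this layer. CAE (Li, 2025) does exactly this. Its main theorem assumes that the network represents the optimal action-value function $Q^*$, and imposes conditions from neural tangent kernel (NTK) theory. It bounds the regret by

$$\widetilde O\big(HD\sqrt M+H^{3/2}\sqrt M\big)+\widetilde O\big(HL^3D^{5/2}\,\iota^{-1/6}\,\|\boldsymbol q-\tilde{\boldsymbol q}\|_{\boldsymbol H^{-1}}\,M\big),$$

where $D$, $L$ and $\iota$ are the input dimension, depth and width. The norm in the second term compares the targets with the predictions made during the run, and it is not bounded there. The theorem therefore leaves open what regret can be guaranteed from the accuracy of the representation alone.

Other guarantees with an explicit approximation term usually assume that the critic class is nearly closed under Bellman backups. Without closure, Du et al. (2020a) showed that an error of order $\sqrt{H/d}$ can force $\Omega(2^H)$ episodes. To our knowledge, no matching bounds were available that show how the cost falls as the error shrinks further.

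In this work, we answer this question for every error level. Each time an optimistic critic is used as a regression target, its error can grow by a factor of about $\sqrt d$. Crossing $k$ steps without using the critic in this way avoids the growth, but costs a factor $A^k$ in variance. The best algorithm balances the two costs by using the critic at a few unevenly spaced checkpoints.

In summary, we make three contributions. First, we propose Checkpoint CAE and prove a regret bound in which both terms are explicit, with no NTK, width or closure condition (Theorem 1). Second, we prove a matching lower bound along the whole trade-off, even for two actions (Theorem 2). Third, we show that the threshold of Du et al. is the first of infinitely many, and we find the leading constant of the exponent when the error vanishes (Corollaries 2 and 3).

## 2 Related Work

**Multi-armed bandits.** The analysis of CAE builds on Neural-LinUCB (Xu et al., 2022). In misspecified linear bandits, an error $\varepsilon$ costs about $\sqrt d\,\varepsilon$ per round (Lattimore et al., 2020). Our update between checkpoints combines four known devices: EXP4 (Auer et al., 2002), time-selection functions (Blum & Mansour, 2007), the Prod update (Cesa-Bianchi et al., 2007) and implicit exploration (Neu, 2015).

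**Provable exploration under closure.** Jin et al. (2020), Yang et al. (2020) and Zanette et al. (2020) obtain regret polynomial in $H$ under exact or approximate closure. We follow the last of these in adding a term of order $\varepsilon\sqrt M$ to the bonus coefficient. Recent results on Sobolev kernels (Hu & Simchi-Levi, 2026) and on efficient computation (Fan, 2026) also constrain the transitions or the backups.

**Provable exploration under realizability.** Importance sampling over whole trajectories costs $A^H$ (Kearns et al., 1999). Sharper results on approximation error are known for deterministic systems with a gap (Du et al., 2020b) and for constant sparsity (Du et al., 2025). Table 1 lists the closest lower bounds. Weisz et al. (2022) left open the case of a fixed number of actions with stochastic transitions; its online version is the case $\varepsilon=0$ of our setting.

Our hard instance takes the approximately linear combination lock from Du et al. (2020a), and rounds with geometrically shrinking values from Weisz et al. (2021; 2022). Low-rank approximation of the identity matrix through codes and entrywise powers is classical (see Alon, 2009). Our construction joins these ideas so that the values shrink by almost the full factor $\sqrt d$ per round.

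**Table 1.** Results that do not assume closure.

| Work | Setting | Result |
|---|---|---|
| Li (2025) | NTK conditions | $\widetilde O(\sqrt M)$ regret plus a run-dependent term linear in $M$ |
| Du et al. (2020a) | $\varepsilon\gtrsim\sqrt{H/d}$ | $\Omega(2^H)$ episodes |
| Weisz et al. (2021), Wang et al. (2021) | $\varepsilon=0$, exponentially many actions | $2^{\Omega(\min\{d,H\})}$ samples |
| Weisz et al. (2022) | $\varepsilon=0$, $A\ge\min\{d^{1/4},H^{1/2}\}$ | $2^{\Omega(\min\{d^{1/4},H^{1/2}\})}$ samples |
| This paper | $\varepsilon\in[0,1]$, $A\ge2$ | Upper and lower regret bounds along the whole trade-off |

## 3 Methodology

We write $[K]=\{1,\dots,K\}$ and $x_+=\max\{x,0\}$. Logarithms are natural unless a base is shown. Ties are broken by a fixed rule.

### 3.1 Preliminary

Consider an episodic Markov decision process (MDP) with horizon $H$ and action set $[A]$, where $A\ge2$. A state records its step, and $\mathcal S_h$ is the set of states at step $h$. The transitions and the reward function are unknown. The initial state of each episode may be chosen by an adaptive adversary.

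Rewards are nonnegative and sum to at most $1$ along every trajectory, so $Q^*$ and $V^*$ take values in $[0,1]$. The convention of Li (2025) reduces to this one by absorbing the discount into the rewards and dividing them by $H$.

The learner has a class $\mathcal F$ of $N$ critics, which are functions from state-action pairs to $[-1,1]$. A parametric class is replaced by a finite net. The main example is the last-layer class $\boldsymbol\theta^{\mathsf T}\phi(s,a)$ over an embedding $\phi$.

**Definition 1 (Admissible bonus).** A rule $\beta(x\mid x_1,\dots,x_{m-1})\ge0$ is admissible with gain $G$ if, for all $f,f'\in\mathcal F$, all $m\le M$ and all state-action pairs $x,x_1,\dots,x_M$,

$$|f(x)-f'(x)|\le\beta(x\mid x_{1:m-1})\Big(1+\sum_{t<m}\big(f(x_t)-f'(x_t)\big)^2\Big)^{1/2},\qquad 1+\sum_{t=1}^M\beta(x_t\mid x_{1:t-1})^2\le G.\tag{1}$$

Every class has a smallest admissible bonus. Its gain is a version of the generalized eluder dimension (Russo & Van Roy, 2013; Agarwal et al., 2023). For the last-layer class with $\|\boldsymbol\theta\|_2,\|\phi\|_2\le1$, the bonus of CAE,

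$$\beta(x\mid x_{1:m-1})=\sqrt{\phi(x)^{\mathsf T}\boldsymbol\Sigma_m^{-1}\phi(x)},\qquad \boldsymbol\Sigma_m=\tfrac14\boldsymbol I+\sum_{t<m}\phi(x_t)\phi(x_t)^{\mathsf T},\tag{2}$$

is admissible with $G=4d\log(5M)$. This is verified in Appendix C.

### 3.2 Checkpoint CAE: Using the Critic at Few Steps

Fix checkpoints $1\le h_1<\dots<h_B\le H$, and put $h_0=0$ and $h_{B+1}=H+1$. The $k_b=h_{b+1}-h_b-1$ steps strictly between $h_b$ and $h_{b+1}$ are the *free steps* of block $b$.

In episode $m$, let $x_b^m$ be the state-action pair at step $h_b$. Write $\beta_b^m(x)=\beta(x\mid x_b^1,\dots,x_b^{m-1})$. For block $0$ we use the conventions $x_0^m=s_1^m$, $Q^*(x_0^m)=V^*(s_1^m)$, $\beta_0^m=0$ and $r_0^m=0$.

**At a checkpoint.** For $b\in[B]$, the agent maximizes the optimistic critic

$$U_b^m=\operatorname{clip}_{[0,1]}\big(\hat f_b^m+\alpha_b\beta_b^m+\varepsilon\big),\qquad \hat f_b^m\in\arg\min_{f\in\mathcal F}\sum_{t<m}\big(f(x_b^t)-y_b^t\big)^2.\tag{3}$$

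With $U_{B+1}^m=0$, the target of block $b\in\{0,\dots,B\}$ is

$$y_b^m=\sum_{h=h_b}^{h_{b+1}-1}r_h^m+U_{b+1}^m(x_{b+1}^m)\in[0,2].\tag{4}$$

As in the last-layer update of CAE, a target is stored once and never recomputed.

**Between checkpoints.** Let $\Pi_b=\mathcal F^{k_b}$. We identify a tuple of critics with the policy that is greedy for them on the free steps of block $b$.

Mistakes on the free steps bias the targets. Low regret within a block bounds the total bias, but the bias could still concentrate in one direction of the regression. We therefore require low regret under every weighting of the episodes that the regression can use.

For $b\ge1$, let the set of *tests* $\mathcal T_b$ consist of the constant function $-M^{-1/2}$ and the functions $(f-f')/j$ with $f,f'\in\mathcal F$ and $j\in[2M]$. Let $\mathcal T_0$ contain only the constant function. Define

$$u_b^m=\max\{\beta_b^m(x_b^m),M^{-1/2}\},\qquad c_b^m(g)=\min\{|g(x_b^m)|,u_b^m\}.$$

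The agent keeps weights $\omega_b^m$ on $\mathcal T_b\times\Pi_b$ and draws the policy for block $b$ from

$$p_b^m(\pi)\propto\sum_{g\in\mathcal T_b}\omega_b^m(g,\pi)\,c_b^m(g).\tag{5}$$

Let $\chi_b^m(\pi)$ be $1$ if $\pi$ agrees with every action taken on the free steps of the block, and $0$ otherwise. Put $P_b^m=\sum_\pi p_b^m(\pi)\chi_b^m(\pi)$. The update is

$$\omega_b^{m+1}(g,\pi)=\omega_b^m(g,\pi)\left(1-\eta_b\,c_b^m(g)\Big(1-\frac{y_b^m}{2}\Big)\frac{\chi_b^m(\pi)-P_b^m}{P_b^m+\eta_bu_b^m}\right).\tag{6}$$

> **Algorithm 1: Checkpoint CAE**
>
> **Input:** class $\mathcal F$, bonus $\beta$, error $\varepsilon$, checkpoints, and coefficients $\alpha_b,\eta_b$.
>
> **Initialize:** each $\omega_b^1$ as the uniform distribution on $\mathcal T_b\times\Pi_b$.
>
> **For** episode $m=1,\dots,M$:
> 1. Compute $U_1^m,\dots,U_B^m$ by Equation 3, and receive $s_1^m$.
> 2. For $b=0,\dots,B$: if $b\ge1$, take the action maximizing $U_b^m$ at step $h_b$. Then draw a policy by Equation 5 and follow it on the free steps of block $b$.
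> 3. Store the targets in Equation 4 and update the weights by Equation 6.

If every step is a checkpoint, the weights play no role. The method is then a variant of UCB-based CAE with step-dependent coefficients.

## 4 Theoretical Analysis

Let $\pi_m$ be the randomized, history-dependent policy used in episode $m$.

**Definition 2 (Cumulative regret).** $\mathrm R_M=\sum_{m=1}^M\big(V^*(s_1^m)-V^{\pi_m}(s_1^m)\big)$.

We make one assumption about the environment.

**Assumption 1.** For a known $\varepsilon\ge0$ and each $h\in[H]$, some $f_h^\circ\in\mathcal F$ satisfies $|f_h^\circ-Q^*|\le\varepsilon$ on $\mathcal S_h\times[A]$.

**Theorem 1.** *Suppose that Assumption 1 holds and that $\beta$ is admissible with gain $G$. If there are no checkpoints, no bonus is needed and one may take $G=1$. For $\sigma\in(0,1)$, set $\Lambda=\log(72HM^2N^{H+4}/\sigma)$, $\kappa=24\sqrt G$, $\alpha_{B+1}=0$, and*

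$$\alpha_b=42\sqrt{A^{k_b}G\Lambda}+36H\varepsilon\sqrt M+\kappa\,\alpha_{b+1},\qquad \eta_b=\sqrt{\frac{\Lambda}{2A^{k_b}G}}.$$

*Then, with probability at least $1-\sigma$, Algorithm 1 satisfies*

$$\mathrm R_M\le9\sum_{b=0}^B\kappa^b\Big(\sqrt{A^{k_b}G\Lambda M}+H\varepsilon M\Big).\tag{7}$$

*Moreover, for every integer $B\ge0$, there is a choice of at most $B$ checkpoints for which the right-hand side is at most*

$$18H\Big(\sqrt{G\Lambda}\;A^{\frac H{2B+2}}\,\kappa^{B/2}\sqrt M+\kappa^B\varepsilon M\Big).\tag{8}$$

Theorem 1 covers networks in which every layer is trained. Suppose that a network with $n_W$ bounded weights has outputs in $[-1,1]$, is Lipschitz in its weights, and can represent $Q^*$ exactly. A net of accuracy $1/(H\sqrt M)$ has $\log N=\widetilde O(n_W)$, and the second term in Equation 7 is then dominated by the first. With no checkpoints, the regret is $\widetilde O(\sqrt{A^HHn_WM})$ at every width, which is the rate of importance sampling. Checkpoints replace $A^{H/2}$ by $O(H\sqrt G)\exp(\sqrt{H\log A\log\kappa})$.

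We now turn to the last-layer class. For $\varepsilon\in[0,1]$, consider all MDPs with an embedding $\phi$ into the unit ball of $\mathbb R^d$ such that, for each $h$, some $\boldsymbol\theta_h$ in the unit ball satisfies

$$|Q^*-\boldsymbol\theta_h^{\mathsf T}\phi|\le\varepsilon\quad\text{on }\mathcal S_h\times[A].$$

Let $\mathfrak R_M$ be the minimax value of $\mathbb E\,\mathrm R_M$ over these instances, for learners that know $\phi$, $\varepsilon$ and $M$.

**Corollary 1.** *Let $\kappa_+=48\sqrt{d\log(5M)}$. For an absolute constant $C$, Algorithm 1 with the bonus in Equation 2 gives*

$$\mathfrak R_M\le\min_{B\ge0}\Big\{CH^{3/2}d\log(5HM)\,A^{\frac H{2B+2}}\kappa_+^{B/2}\sqrt M+18H\kappa_+^B\varepsilon M\Big\}.$$

The next theorem shows that this trade-off is optimal.

**Theorem 2.** *For every $\nu\in(0,1/2)$, there is a constant $C_\nu$ with the following property. Let $H\ge5$, $A\ge2$, $d\ge\lceil H\log_2A\rceil^{C_\nu}$ and $\kappa_-=d^{1/2-\nu}$. Then, for all $M\ge1$ and $\varepsilon\in[0,1]$,*

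$$\mathfrak R_M\ge\frac1{512H^{3/2}A^{5/2}}\min\Big\{M,\ \min_{B\ge0}\Big(A^{\frac H{2B+2}}\kappa_-^{B/2}\sqrt M+\kappa_-^B\varepsilon M\Big)\Big\}.$$

*The hard instances have finitely many states, deterministic rewards and a fixed initial state.*

Both $\kappa_+$ and $\kappa_-$ are close to $\sqrt d$. The two bounds therefore locate the error levels at which one more checkpoint becomes affordable.

**Corollary 2 (Phase transitions).** *Fix $A\ge2$, a non-integer $c>0$, and an integer $p$ that is large enough in terms of $c$. Let $d=H^p$ and $\varepsilon=d^{-c/2}$. Let $M^*$ be the least $M$ with $\mathfrak R_M\le M/H^2$. For all large $H$,*

$$A^{H/\lceil c\rceil}\le M^*\le H^{O(1)}A^{H/\lceil c\rceil}.$$

Thus the cost falls from $A^H$ to $A^{H/2}$ as $\varepsilon$ passes $d^{-1/2}$, then to $A^{H/3}$ as it passes $d^{-1}$, and so on. Between thresholds, a more accurate embedding saves only polynomial factors.

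**Corollary 3 (Exact realizability).** *Fix $A\ge2$ and $\varepsilon=0$, and put $E=\sqrt{\tfrac12H\log A\log d}$. Let $H\to\infty$ with $\log H=o(\log d)$, $\log d=o(H)$ and $2E\le\log M\le H^{O(1)}$. Then*

$$\mathfrak R_M=\sqrt M\,\exp\big((1+o(1))E\big).$$

In particular, no bound of the form $\operatorname{poly}(H,d,\log M)(\sqrt M+\varepsilon M)$ follows from realizability and norm bounds, even when the embedding is given. This is why Theorem 1 cannot retain the polynomial dependence on $H$ in the first term of Li's bound. If all that is known about an embedding is an error of $\iota^{-1/6}$, then any polynomial width leaves the worst-case cost exponential in $H$.

## 5 Conclusion

We have characterized the trade-off between the statistical term and the approximation term in the regret of critic-based exploration. Checkpoint CAE attains it by applying the last-layer bonus at a few steps and using importance weighting between them. The accuracy of the embedding determines how many checkpoints can be used, and that number determines the exponent in the horizon.

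## Appendix A: Proof of Theorem 1

Let $\mathcal H_b^m$ be the history up to and including $x_b^m$, before the policy of block $b$ is drawn. Let $\mu_b^m(\pi)$ be the mean of $y_b^m$ given $\mathcal H_b^m$ when $\pi$ is drawn. Define

$$\mu_b^m=\mathbb E[y_b^m\mid\mathcal H_b^m],\qquad e_b^m=\big(U_b^m(x_b^m)-Q^*(x_b^m)\big)_+,\qquad \bar e_b^m=\mathbb E[e_{b+1}^m\mid\mathcal H_b^m],$$

with $e_{B+1}^m=0$. Let $\pi_b^\circ\in\Pi_b$ be greedy for the critics $f_h^\circ$ of Assumption 1.

*Proof.* Work on the event of Lemma 2. By Lemma 3, $U_b^m(x_b^m)=Q^*(x_b^m)+e_b^m$ for $b\in[B]$. Summing Equation 4 over the blocks gives

$$V^*(s_1^m)-\sum_{h=1}^Hr_h^m=\sum_{b=0}^B\big(Q^*(x_b^m)-y_b^m\big)+\sum_{b=1}^Be_b^m.$$

Equations 10 and 14, applied to the constant test, yield

$$\sum_m\big(Q^*(x_b^m)-y_b^m\big)\le6\sqrt{A^{k_b}G\Lambda M}+\sqrt{2\Lambda M}+2H\varepsilon M.$$

Equation 13 and the Cauchy–Schwarz inequality yield $\sum_me_b^m\le2\alpha_b\sqrt{GM}+2\varepsilon M$. Adding Equation 12, we obtain

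$$\mathrm R_M\le\sum_{b=0}^B\Big(9\sqrt{A^{k_b}G\Lambda M}+4H\varepsilon M\Big)+2\sqrt{GM}\sum_{b=1}^B\alpha_b.$$

Since $\alpha_{b+1}\le\alpha_b/24$, the last term is at most $\frac2{23}\kappa\alpha_1\sqrt M$. Unrolling the recursion for $\alpha_1$ bounds it by

$$4\sum_{b=1}^B\kappa^b\Big(\sqrt{A^{k_b}G\Lambda M}+H\varepsilon M\Big).$$

As $\kappa\ge24$, Equation 7 follows.

For Equation 8, put $Y=A^{H/(B+1)}\kappa^B$ and $\ell_b=\log_A(Y\kappa^{-2b})$. Then $\sum_{b=0}^B\ell_b=H$. Keep the initial segment of indices $b\le B$ with $\ell_b\ge0$, and give block $b$ exactly $\lfloor\ell_b\rfloor$ free steps. Over these indices, $\sum_b(\lfloor\ell_b\rfloor+1)>\sum_b\ell_b\ge H$. The blocks therefore cover the episode, and we truncate them at step $H$.

The resulting schedule has at most $B$ checkpoints and at most $H+1\le2H$ blocks. Each block satisfies $\kappa^{2b}A^{k_b}\le Y$. Also $9\sum_{b\le B}\kappa^b\le10\kappa^B$. Substituting into Equation 7 proves Equation 8. ∎

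## Appendix B: Proof of Theorem 2

*Proof.* We choose the parameters of Lemma 4, with $\kappa=\kappa_-$.

**The code.** Let $n=\lceil H\log_2A\rceil$. Fix an integer $\tau$ with $(\tau-3)/(2\tau+5)\ge1/2-\nu$ and $\tau\ge4$. Put $X=d^{1/(2\tau+5)}$, so that $\kappa\le X^{\tau-3}$. Since $n\ge H\ge5$, a large enough $C_\nu$ ensures that

$$\kappa\ge9,\qquad X\ge768H^3(n+1)^3(2n)^\tau.$$

Bertrand's postulate gives a prime $q\in[X/2,X]$. Then $q>n$ and $H^3q^{2\tau+4}\le d$. For $\zeta=(n/q)^\tau$, we have $q^2\zeta\kappa\le(2n)^\tau/X$. Hence Equation 15 holds.

**Two simple cases.** Write the outer minimum in Theorem 2 as $\psi M$, where $0<\psi\le1$. Put

$$\Delta=\frac{\psi}{32H^{3/2}A^{5/2}},\qquad Y=256HM\Delta^2.$$

We must show that $\mathfrak R_M\ge\Delta M/16$.

Suppose first that $\psi\le2\varepsilon$. Let the first transition lead uniformly to one of $2M$ states. At each of these, one action pays $\varepsilon$; it is chosen uniformly and independently across states. All other rewards are zero. The embedding $\phi=0$ has error at most $\varepsilon$. In every episode, the state reached is new with probability at least $1/2$, and the paying action is then missed with probability at least $1/2$. Thus $\mathfrak R_M\ge\varepsilon M/4\ge\Delta M/16$.

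If $Y\le1$, apply Lemma 4 with $B=1$ and $(k_0,k_1)=(1,0)$.

**The main case.** Now assume $\psi>2\varepsilon$ and $Y>1$. Let

$$\ell_b=\log_A(Y\kappa^{-2b}),\qquad k_b=\max\{0,\lceil\ell_b\rceil\}.$$

Then $k_0\ge1$. Let $B$ be the least $b\ge0$ such that $k_b=0$ or $\Delta\le\kappa^{b+1}\varepsilon$. This gives condition (iii) of Lemma 4.

Let $B'\in\{B-1,B\}$ be the last index up to $B$ with $k_{B'}\ge1$. We have $\kappa^{B'}\varepsilon<\psi/2$. For $B'=0$ this is the case assumption. For $B'\ge1$, the minimality of $B$ gives $\kappa^{B'}\varepsilon<\Delta\le\psi/2$.

The definition of $\psi$ now implies $M\psi^2\le4A^{H/(B'+1)}\kappa^{B'}$. Consequently $Y\le A^{H/(B'+1)-5}\kappa^{B'}$, and

$$\sum_{b\le B'}\ell_b=(B'+1)\log_A(Y\kappa^{-B'})\le H-5(B'+1).$$

Therefore

$$\sum_{b\le B}(k_b+2)\le\sum_{b\le B'}(\ell_b+3)+2\le H,$$

which is condition (i). Finally, $k_b\ge\ell_b$ gives $M\Delta^2\kappa^{-2b}A^{-k_b}\le1/(256H)$ for every $b$. Since $B+1\le H$, condition (ii) holds as well. Lemma 4 completes the proof. ∎

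## Appendix C: Proofs of the Corollaries

*Proof of Corollary 1.* Take a $1/(H\sqrt M)$-net of the unit ball, of size $N\le(3H\sqrt M)^d$. The first inequality in Equation 1 follows from Cauchy–Schwarz, because $\frac14\|\boldsymbol\theta-\boldsymbol\theta'\|_2^2\le1$.

For the second, we use the usual elliptical potential argument (Abbasi-Yadkori et al., 2011). We have $\beta^2\le4$, and $x\le3\log(1+x)$ on $[0,4]$. Hence

$$\sum_{t=1}^M\beta(x_t\mid x_{1:t-1})^2\le3\log\det(4\boldsymbol\Sigma_{M+1})\le3d\log(1+4M/d).$$

Thus $G=4d\log(5M)$ is a valid gain.

Apply Theorem 1 with error $\varepsilon+1/(H\sqrt M)$ and $\sigma=1/(2M)$. The extra error at most doubles the first term in each summand of Equation 7. The failure event adds at most $1/2$ to the expected regret. Since $\Lambda=O(Hd\log(5HM))$, the schedule of Appendix A gives the claim. ∎

*Proof of Corollary 2.* Let $B=\lceil c\rceil-1$, so that $B<c<B+1$.

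For the upper bound, take $M=\lceil H^{C'}A^{H/(B+1)}\rceil$ with a constant $C'$. Then $\kappa_+=O(\sqrt{dH})$. After division by $M$, the second term in Corollary 1 is $O(H^{1+B/2-p(c-B)/2})$, which is $o(H^{-2})$ for large $p$. The first term, divided by $M$, is $o(H^{-2})$ for large $C'$.

For the lower bound, choose $\nu$ with $(B+1)(1/2-\nu)\ge c/2$, and take $p>C_\nu$. Let $M\le A^{H/(B+1)}$. In Theorem 2, the first summand is at least $M$ for every index up to $B$, and the second is at least $M$ for every larger index. Hence $\mathfrak R_M\ge M/(512H^{3/2}A^{5/2})$, which exceeds $M/H^2$ for large $H$. ∎

*Proof of Corollary 3.* For $\kappa>1$, put $z=\sqrt{H\log A\log\kappa}$. Then

$$z-\tfrac12\log\kappa\le\min_{B\ge0}\Big\{\frac{H\log A}{2B+2}+\frac B2\log\kappa\Big\}\le z.$$

The left inequality is AM–GM. The right one follows by taking $B+1=\lceil\sqrt{H\log A/\log\kappa}\,\rceil$.

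Under the hypotheses, $\log\kappa_+=(1/2+o(1))\log d$ and $\log d=o(E)$. All polynomial factors are $e^{o(E)}$. The cap at $M$ is inactive because $\sqrt M\ge e^E$. For each fixed $\nu$, Corollary 1 and Theorem 2 therefore give

$$\sqrt{1-2\nu}-o(1)\le E^{-1}\log\big(\mathfrak R_M/\sqrt M\big)\le1+o(1).$$

Let $\nu\to0$. ∎

## Appendix D: Lemmas

### D.1 Lemmas for the Upper Bound

We use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever reaches $x>0$ with probability at most $1/x$.

**Lemma 1.** *Fix $b$, $g\in\mathcal T_b$ and $\pi\in\Pi_b$. With probability at least $1-|\mathcal T_b||\Pi_b|e^{-\Lambda}$, for all $T\le M$,*

$$\sum_{m\le T}c_b^m(g)\big(\mu_b^m(\pi)-\mu_b^m\big)\le6\sqrt{A^{k_b}G\Lambda}.\tag{9}$$

*Proof.* We drop the index $b$, and also $m$ where possible. Put $K=A^{k_b}$, $\ell=1-y/2\in[0,1]$, $\gamma=\eta u$ and $a=\eta c(g)\ell\in[0,\gamma]$.

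The multiplier in Equation 6 equals $(P+\gamma-a\chi+aP)/(P+\gamma)$. It is positive, because $P>0$ and $a\le\gamma$. The constant test has $c(g)>0$, so $p$ always has full support. Equation 5 gives

$$\sum_{g',\pi'}\omega(g',\pi')\,c(g')\big(\chi(\pi')-P\big)=0.$$

The weights therefore always sum to $1$.

If $\chi(\pi)=1$, the reciprocal of the multiplier is at most $1+a(1-P)/P$. If $\chi(\pi)=0$, it is at most $1-aP/(P+2\gamma)\le1-a+2\gamma^2/P$. In both cases,

$$\frac{\omega^m(g,\pi)}{\omega^{m+1}(g,\pi)}\le1-a+\frac{a\chi(\pi)}P+\frac{2\gamma^2}P.$$

Condition on $\mathcal H_b^m$. Consider the segment of the trajectory from $x_b^m$ up to the state at step $h_{b+1}$. The critic $U_{b+1}^m$ is already determined, so $y$, $\chi$ and $P$ are functions of this segment.

Let $\lambda$ be the sum of the laws of the segment under the $K$ fixed action sequences. Its total mass is $K$. With respect to $\lambda$, the law under $\pi$ has density $\chi(\pi)$, and the law under the algorithm has density $P$. Also, $\chi(\pi)=1$ implies $P>0$. Hence

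$$\mathbb E[\ell\chi(\pi)/P]=1-\mu(\pi)/2,\qquad \mathbb E[\ell]=1-\mu/2,\qquad \mathbb E[1/P]\le K.$$

Using $1+x\le e^x$, we see that

$$Z_T=\frac{\omega^1(g,\pi)}{\omega^{T+1}(g,\pi)}\exp\sum_{m\le T}\Big(\frac\eta2c^m(g)\big(\mu^m(\pi)-\mu^m\big)-2\eta^2K(u^m)^2\Big)$$

is a nonnegative supermartingale with $Z_0=1$.

With the stated probability, $Z_T\le e^\Lambda\omega^1(g,\pi)$ for all $T$. We have $\omega^{T+1}\le1$ and $\sum_m(u^m)^2\le G$. The sum in Equation 9 is therefore at most $(2/\eta)(\Lambda+2\eta^2KG)=4\sqrt{2KG\Lambda}$. ∎

**Lemma 2.** *With probability at least $1-\sigma$, for all $b\in\{0,\dots,B\}$, $g\in\mathcal T_b$ and $T\le M$, Equation 9 holds with $\pi=\pi_b^\circ$, and*

$$\sum_{m\le T}g(x_b^m)(y_b^m-\mu_b^m)\le\sqrt{\Lambda/2}\,\Big(1+\sum_{m\le T}g(x_b^m)^2\Big),\tag{10}$$

$$\sum_{m\le M}(\bar e_b^m)^2\le2\sum_{m\le M}(e_{b+1}^m)^2+2\Lambda,\tag{11}$$

$$\sum_{m\le M}\Big(\sum_{h=1}^Hr_h^m-V^{\pi_m}(s_1^m)\Big)\le\sqrt{\Lambda M/2}.\tag{12}$$

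*Proof.* For fixed $b$ and $g$, we show that each of the three inequalities fails with probability at most $e^{-\Lambda}$.

For Equation 10, Hoeffding's lemma shows that

$$\exp\sum_{m\le T}\Big(\sqrt{2\Lambda}\,g(x_b^m)(y_b^m-\mu_b^m)-\Lambda g(x_b^m)^2\Big)$$

is a supermartingale. Apply Ville's inequality.

For Equation 11, put $X_m=(e_{b+1}^m)^2\in[0,1]$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_{m\le T}\big(\frac12\mathbb E[X_m\mid\mathcal H_b^m]-X_m\big)$ is a supermartingale. Apply Ville's inequality, and use $(\bar e_b^m)^2\le\mathbb E[X_m\mid\mathcal H_b^m]$.

Equation 12 is the Azuma–Hoeffding inequality.

Finally, $|\mathcal T_b|\le3N^2M$, $|\Pi_b|\le N^H$ and $B+1\le2H$. A union bound that includes Lemma 1 gives total failure probability at most $72HM^2N^{H+4}e^{-\Lambda}=\sigma$. ∎

**Lemma 3.** *On the event of Lemma 2, for all $b\in[B]$ and $m\in[M]$,*

$$0\le U_b^m-Q^*\le2\alpha_b\beta_b^m+2\varepsilon\quad\text{on }\mathcal S_{h_b}\times[A].\tag{13}$$

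*Moreover, for all $b\in\{0,\dots,B\}$, $g\in\mathcal T_b$ and $T\le M$,*

$$\sum_{m\le T}c_b^m(g)\big(Q^*(x_b^m)-\mu_b^m\big)\le6\sqrt{A^{k_b}G\Lambda}+2H\varepsilon\sum_{m\le T}c_b^m(g).\tag{14}$$

*Proof.* We use downward induction on $b$. Assume Equation 13 at $b+1$ for all $m$. For $b=B$ there is nothing to assume, since all values after step $H$ are zero.

**Bias of the targets.** Each action of $\pi_b^\circ$ loses at most $2\varepsilon$ with respect to $Q^*$. By optimism, $U_{b+1}^m(x_{b+1}^m)\ge V^*(s_{h_{b+1}}^m)$. The Bellman equations then give

$$\mu_b^m(\pi_b^\circ)\ge Q^*(x_b^m)-2H\varepsilon.$$

With Equation 9, this proves Equation 14.

Under any policy, the expected reward of the block plus the expected value of $V^*(s_{h_{b+1}}^m)$ is at most $Q^*(x_b^m)$. Hence $\mu_b^m\le Q^*(x_b^m)+\bar e_b^m$, and so

$$|\mu_b^m-Q^*(x_b^m)|\le Q^*(x_b^m)-\mu_b^m+2\bar e_b^m.$$

Equation 11 and the induction hypothesis give

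$$\Big(\sum_{m\le M}(\bar e_b^m)^2\Big)^{1/2}\le3\sqrt G\,\alpha_{b+1}+3\varepsilon\sqrt M+\sqrt{2\Lambda}.$$

**Error of the regression.** Let $b\ge1$ and fix $m$. Write $\hat f=\hat f_b^m$ and $f^\circ=f_{h_b}^\circ$, and put

$$S=\Big(1+\sum_{t<m}\big(\hat f(x_b^t)-f^\circ(x_b^t)\big)^2\Big)^{1/2},\qquad j=\lceil S\rceil,\qquad g=\frac{\hat f-f^\circ}{j}.$$

Since $1\le S\le2\sqrt M$, we have $j\le2S$ and $g\in\mathcal T_b$. The test $g$ depends on the data, which is allowed because Lemma 2 holds for all tests at once.

Write $g_t=g(x_b^t)$. Then $\sum_{t<m}g_t^2\le1$ and $\sum_{t<m}|g_t|\le\sqrt M$. For $t<m$, Equation 1 gives $|g_t|\le\beta_b^t(x_b^t)$, so $c_b^t(g)=|g_t|$.

Split $y_b^t-f^\circ(x_b^t)$ into the noise $y_b^t-\mu_b^t$, the bias $\mu_b^t-Q^*(x_b^t)$, and the approximation error. Equations 10 and 14, the bias bounds above, and Cauchy–Schwarz give

$$\begin{aligned}\sum_{t<m}g_t\big(y_b^t-f^\circ(x_b^t)\big)&\le\sqrt{2\Lambda}+6\sqrt{A^{k_b}G\Lambda}+2H\varepsilon\sqrt M+2\Big(\sum_{t\le M}(\bar e_b^t)^2\Big)^{1/2}+\varepsilon\sqrt M\\&\le(6+3\sqrt2)\sqrt{A^{k_b}G\Lambda}+9H\varepsilon\sqrt M+6\sqrt G\,\alpha_{b+1}=:\Xi.\end{aligned}$$

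Because $\hat f$ minimizes the squared loss,

$$S^2-1\le2j\sum_{t<m}g_t\big(y_b^t-f^\circ(x_b^t)\big)\le4S\,\Xi.$$

Thus $S\le1+4\Xi\le\alpha_b$. Equation 1 now gives $|\hat f-f^\circ|\le\alpha_b\beta_b^m$ everywhere. Equation 13 follows from Assumption 1 and $Q^*\in[0,1]$. ∎

### D.2 The Hard Instances

**Lemma 4.** *Let $H\ge5$ and $n=\lceil H\log_2A\rceil$. Let $\tau\ge1$ be an integer, let $q>n$ be prime, and put $\zeta=(n/q)^\tau$. Suppose that*

$$\kappa\ge9,\qquad H^3q^{2\tau+4}\le d,\qquad 768H(n+1)^3q^2\zeta\kappa\le1.\tag{15}$$

*Let $0<\Delta\le1/(4H^{3/2})$. Let $k_0\ge1$ and $k_1,\dots,k_B\ge0$ be integers such that:*

*(i) $\sum_{b=0}^B(k_b+2)\le H$;*

*(ii) $M\Delta^2\sum_{b=0}^B\kappa^{-2b}A^{-k_b}\le1/256$;*

*(iii) $k_B=0$ or $\Delta\le\kappa^{B+1}\varepsilon$.*

*Then $\mathfrak R_M\ge\Delta M/16$.*

The instance has rounds $0,\dots,B$. Round $b$ is a combination lock of length $k_b$ with a prize of at most $\Delta\kappa^{-b}$. The value function of a lock is only approximately linear. Rare transitions into the next round cancel its error exactly, so only the error of the last round remains.

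*Proof.* **Step 1: Encoding words.** Let $k=\max_bk_b\le H-2$. The instances are indexed by a secret word $z\in[A]^k$. We write $w\preceq z$ if $w$ is a prefix of $z$.

Assign to every word $w$ of length at most $k$ a polynomial $F_w$ over $\mathbb F_q$ of degree less than $n$. Distinct words of equal length receive distinct polynomials, which is possible because $A^k\le2^n$. Let $\boldsymbol e_w\in\mathbb R^{q^2}$ be $q^{-1/2}$ times the indicator of the graph of $F_w$. Define

$$t_w(z)=\langle\boldsymbol e_w,\boldsymbol e_{z_{1:|w|}}\rangle.$$

Then $t_w=1$ if $w\preceq z$, and $t_w\le(n-1)/q$ otherwise. In particular, $t_\emptyset=1$. All values lie in the set $J=\{0,1/q,\dots,(n-1)/q,1\}$, which has $n+1$ elements.

A *stake* is a label $(v,j)$, where $v$ is a word and $j\in J$. It stands for the function

$$\xi_{v,j}(z)=1-(t_v(z)-j)^2\in[0,1].$$

States display the label of a stake, and never its value.

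**Step 2: States and nominal values.** Round $b$ has three kinds of states:

- entry states $(b,\xi)$, where $\xi$ is a stake;
- typing states $(b,\xi,x)$, where $x$ is a word with $|x|<k_b$;
- if $b<B$, repair states $(b,\boldsymbol v,\boldsymbol j)$, where $\boldsymbol v$ is a triple of words and $\boldsymbol j\in J^3$.

There are two more states, *win* and *lose*. The initial state is $(0,\xi_{\emptyset,1})$, whose stake equals $1$.

A *lock pair* is an entry or typing state together with an action $a$. It has a word $w$ and a nominal value $\Phi$, given by

$$w=\emptyset,\quad \Phi=\xi\quad\text{at }(b,\xi);\qquad\qquad w=xa,\quad \Phi=\xi\,t_w^\tau+\zeta\,\mathbb 1\{a=1\}\quad\text{at }(b,\xi,x).$$

The pair is *final* if $|w|=k_b$. For a final pair, put $\Phi^+=\xi\,\mathbb 1\{w\preceq z\}$. Otherwise, let $\Phi^+$ be the largest nominal value at the typing state $(b,\xi,w)$. At that state, a wrong action other than $1$ has nominal value at most $\zeta$, and action $1$ has nominal value at least $\zeta$. Therefore

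$$\Phi^+=\max\big\{\xi\,\mathbb 1\{t_w=1\},\ \xi\,t_{w1}^\tau+\zeta\big\}.$$

In all cases, both $\Phi$ and $\Phi^+$ lie in $\xi\,\mathbb 1\{w\preceq z\}+[0,2\zeta]$.

Let $v$ be the word of the stake. Put $\boldsymbol v=(v,w,w)$ for a final pair, and $\boldsymbol v=(v,w,w1)$ otherwise. Both $\Phi$ and $\Phi^+$ depend on $z$ only through $t_{\boldsymbol v}=(t_{v_1},t_{v_2},t_{v_3})$. Each lock pair thus has numbers $D_{\boldsymbol j}\in[0,4\zeta]$, independent of $z$, such that

$$\Phi=\Phi^+-2\zeta+\sum_{\boldsymbol j\in J^3}D_{\boldsymbol j}\,\mathbb 1\{t_{\boldsymbol v}=\boldsymbol j\}.\tag{16}$$

We set $D_{\boldsymbol j}=0$ for triples that no secret attains.

**Step 3: Transitions.** Define

$$\rho=\frac1{16H},\qquad\Delta_b=\Delta\kappa^{-b},\qquad\Delta_{b,i}=(1-2\rho)^{k_b-i}\Delta_b,\qquad\lambda_b=\frac{\Delta_{b+1}}{12q^2}.$$

For $0\le i\le k_b$, we have $\frac78\Delta_b\le\Delta_{b,i}\le\Delta_b$.

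Every state-action pair in a round has a list of *moves* and a *tilt* $\delta$. The moves and their probabilities do not depend on $z$. Let $p_{\rm stop}$ be the probability left over by the moves. The pair leads to win with probability $p_{\rm stop}/2+\delta$, and to lose with probability $p_{\rm stop}/2-\delta$. Every action at win pays $1/2$ and leads to lose. The state lose is absorbing, and all other rewards are zero.

A lock pair in round $b$, with word $w$ of length $i$, behaves as follows.

- If it is not final, it moves to $(b,\xi,w)$ with probability $1-2\rho$.
- If it is final, its tilt includes the *prize* $\Delta_b\,\xi\,\mathbb 1\{w\preceq z\}$.
- If $b<B$, it also moves to each repair state $(b,\boldsymbol v,\boldsymbol j)$ with probability $\Delta_{b,i}D_{\boldsymbol j}/\lambda_b$, and its tilt includes $-2\zeta\Delta_{b,i}$.

At a repair state $(b,\boldsymbol v,\boldsymbol j)$, action $1$ moves to $(b+1,\xi_{v_l,j_l})$ with probability $\lambda_bq^2/\Delta_{b+1,0}$ for each $l\in[3]$. Probabilities are added if these states coincide. The tilt of this action is $\lambda_b(1-3q^2)$. The other actions have no moves and zero tilt.

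These rules define valid probabilities. By Equation 15, the moves from a lock pair to repair states have total probability at most $48(n+1)^3q^2\zeta\kappa\le\rho$. The three cases are then as follows.

- At a non-final lock pair, $p_{\rm stop}\ge\rho$ and $|\delta|\le2\zeta\le\rho/2$.
- At a final pair, $p_{\rm stop}\ge3/4$ and $|\delta|\le\Delta\le1/8$. Win and lose each have probability at least $1/4$.
- At a repair state, $p_{\rm stop}\ge1/2$ and $|\delta|\le\Delta/4$.

By (i), the rounds last at most $H-1$ steps, so the reward at win is always collected. We attach the step to each state. At each step we keep win, lose, and the states that moves can reach at that step. This state space does not depend on $z$.

**Step 4: The optimal values.** Put $\bar Q=2Q^*-\frac12$. Within the rounds, the Bellman equation reads

$$\bar Q(s,a)=\delta(s,a)+\sum_{\text{moves to }s'}\mathbb P(s'\mid s,a)\max_{a'}\bar Q(s',a').\tag{17}$$

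In round $B$, downward induction on $|w|$ gives $\bar Q=\Delta_{B,|w|}\,\xi\,\mathbb 1\{w\preceq z\}$. In particular, its entry states have $\bar Q=\Delta_{B,0}\,\xi$.

Let $b<B$, and suppose that the entry states of round $b+1$ have $\bar Q=\Delta_{b+1,0}\,\xi$. At a repair state of round $b$, action $1$ has

$$\bar Q=\lambda_b(1-3q^2)+\lambda_bq^2\sum_{l=1}^3\xi_{v_l,j_l}=\lambda_b\Big(1-q^2\sum_{l=1}^3(t_{v_l}-j_l)^2\Big).\tag{18}$$

The other actions have $\bar Q=0$. Each $q(t_{v_l}-j_l)$ is an integer, so the maximum over actions is $\lambda_b\mathbb 1\{t_{\boldsymbol v}=\boldsymbol j\}$.

Now use downward induction on $i=|w|$, together with $(1-2\rho)\Delta_{b,i+1}=\Delta_{b,i}$. At every lock pair of round $b$, Equations 16 and 17 give

$$\bar Q=\Delta_{b,i}\Big(\Phi^+-2\zeta+\sum_{\boldsymbol j}D_{\boldsymbol j}\mathbb 1\{t_{\boldsymbol v}=\boldsymbol j\}\Big)=\Delta_{b,i}\Phi.$$

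The entry states of round $b$ thus have $\bar Q=\Delta_{b,0}\,\xi$, which closes the induction. At the initial state, $V^*\ge\frac14+\frac7{16}\Delta$.

**Step 5: The embedding.** Let $\tilde Q=\Delta_{b,|w|}\Phi$ at all lock pairs, and let $\tilde Q=\bar Q$ at repair states. By Step 4, $\tilde Q=\bar Q$ except at the typing states of round $B$. There,

$$\tfrac12|\tilde Q-\bar Q|\le\zeta\Delta_B\le\Delta\kappa^{-B-1}.$$

These states do not exist if $k_B=0$. By (iii), $\frac14+\frac12\tilde Q$ is therefore within $\varepsilon$ of $Q^*$.

As a function of $z$, each $\tilde Q(s,a)$ is a linear combination of monomials $t_vt_{v'}t_w^\tau$, where the words may be empty. The absolute values of the coefficients sum to at most $4\Delta$. For lock pairs, this holds because the corresponding sum for a stake is at most $3$. For Equation 18, the sum is at most $\lambda_b(1+12q^2)\le2\Delta$.

Consider the unit vector

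$$\boldsymbol\vartheta_z=(k+1)^{-3/2}\bigoplus_{i,i',i''=0}^{k}\boldsymbol e_{z_{1:i}}\otimes\boldsymbol e_{z_{1:i'}}\otimes\boldsymbol e_{z_{1:i''}}^{\otimes\tau}.$$

Each monomial is the inner product of $\boldsymbol\vartheta_z$ with a vector of norm $(k+1)^{3/2}$ that does not depend on $z$. Hence $\tilde Q(s,a)=\langle\boldsymbol\varphi(s,a),\boldsymbol\vartheta_z\rangle$, where $\boldsymbol\varphi$ does not depend on $z$ and $\|\boldsymbol\varphi\|_2\le4\Delta H^{3/2}\le1$. Set

$$\boldsymbol\theta_z=\tfrac1{\sqrt2}(1,\boldsymbol\vartheta_z),\qquad\phi(s,a)=\sqrt2\,\big(\tfrac14,\tfrac12\boldsymbol\varphi(s,a)\big).$$

At win, put $\phi=(1/\sqrt2,\boldsymbol0)$, and at lose, put $\phi=\boldsymbol0$. All norms are at most $1$. The dimension is $1+(k+1)^3q^{2\tau+4}\le d$, and we pad with zeros. Every instance thus belongs to the class that defines $\mathfrak R_M$, with the same embedding.

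**Step 6: The regret.** Fix a learner, and let $z$ be uniform. Let $\mathbb P_z$ be the law of the $M$ episodes in instance $z$. Let $\mathbb P_0$ be the law when all prizes are removed; it does not depend on $z$.

The two MDPs differ only at final pairs. At a final pair of round $b$ with word $w$, we bound the KL divergence between the transitions by the $\chi^2$ divergence, which is at most $8\Delta_b^2\,\mathbb 1\{w\preceq z\}$. An episode visits at most one final pair per round. The chain rule and (ii) give

$$\operatorname*{avg}_z\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_z)\le8M\sum_{b=0}^B\Delta_b^2A^{-k_b}\le\frac1{32}.$$

By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/8$.

Let $N_z\in[0,M]$ count the episodes that visit a final pair of round $0$ with word $z_{1:k_0}$. Since $k_0\ge1$, we have $\operatorname{avg}_z\mathbb E_0N_z\le M/2$. Hence $\operatorname{avg}_z\mathbb E_zN_z\le5M/8$.

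Every episode leaves the rounds exactly once. Its expected return is therefore $\frac14+\frac12\mathbb E\sum\delta$, where the sum runs over the pairs it visits in the rounds. Apart from the prizes, all contributions to the tilts are nonpositive. The prizes after round $0$ total at most $\Delta/(\kappa-1)\le\Delta/8$. Comparing with the optimal value from Step 4,

$$\operatorname*{avg}_z\mathbb E_z\mathrm R_M\ge\frac{\Delta M}2\Big(\frac78-\frac18-\frac58\Big)=\frac{\Delta M}{16}.\qquad∎$$

## Appendix E: Limitations

The results are statistical. Algorithm 1 enumerates critics and tests, so it is not computationally efficient, and it needs an upper bound on $\varepsilon$. We do not analyze the gradient updates of CAE. We also do not embed the hard instances in its particular architecture, so Theorem 2 is not a formal counterexample to Li's run-dependent inequality.

Optimality is proved for a given embedding, when $d$ exceeds a large power of $H\log A$. It holds up to the displayed polynomial factors and the gap between $\kappa_-$ and $\kappa_+$. For fully trained networks, Theorem 1 remains valid, but checkpoints help only when the gain $G$ of the class is moderate.
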